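\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Equiangular Optimality from One Recurrence:\\
An Elementary Proof that Cross-Entropy Selects the Regular Polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse places $K$ balanced classes on a simplex, but classifiers
trained on modular addition place them on a circle. The account given by Tan,
Gai and Zhang rests on a global optimality theorem: for planar unit weights
aligned with their features, the regular $K$-gon is the only minimizer of
cross-entropy, for every $K$ and every temperature. We give a self-contained
proof of about one page. First, an induction on the identity
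$2\cos\phi\,\sin r\phi=\sin(r-1)\phi+\sin(r+1)\phi$ bounds a weighted pair
energy. Second, taking the correct-class probabilities as weights turns this
into a bound on cross-entropy. The argument needs no universal optimality
theorem and no polynomial interpolation, and it avoids an invalid step in the
original proof.
\end{abstract}

\section{Introduction}

Late in training, the last layer of a classifier often takes a rigid geometric
form. Under neural collapse (NC), the weights of $K$ balanced classes align with
their features and form a simplex equiangular tight frame (ETF) in dimension
$K-1$ \cite{papyan}. For modular addition, however, Tan, Gai and Zhang
\cite{tgz} observe a planar circular code. Their explanation starts from the
theorem that, in the plane, cross-entropy is minimized only by the regular
polygon \cite[Theorem~5.2]{tgz}. We regard this as their main theorem, since it
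supplies the codebook for both their analysis of embeddings and their comparison
with the ETF.

The theorem has two difficulties. The softmax kernel is not convex in arc
length, so even its pair energy cannot be minimized by averaging the gaps
between points. Moreover, the loss is a sum of \emph{logarithms} of kernel row
sums, so Jensen's inequality compares it with the pair energy in the wrong
direction. The proof in \cite{tgz} handles the first difficulty by citing the
universal optimality theorem of Cohn and Kumar \cite{ck}. It handles the second
by a row-wise inequality that is false (Remark~\ref{rem:gap}).

We resolve both directly. \textbf{(1) One recurrence gives the energy bound.}
A single induction proves the bound for all $K$, with arbitrary weights on the
points and with its equality case. \textbf{(2) One choice of weights removes the
logarithms.} Once each class is weighted by its correct-class probability, only
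the arithmetic--geometric mean (AM--GM) inequality is needed. For completeness
we also give short proofs of the character and threshold theorems of
\cite{tgz}; the main proof does not use them.

\section{Related Work}

For cross-entropy on a sphere in $\mathbb R^d$, Lu and Steinerberger \cite{ls}
obtain the simplex when $K\le d+1$ and the uniform distribution as
$K\to\infty$. The corresponding problem over all probability measures is treated
in \cite{wi} and \cite[Appendix~A.7]{zhao}. Jiang et al.\ \cite{jiang} obtain
the regular polygon for $d=2$ in the limit of zero temperature, and Alcala et
al.\ \cite{alcala} study the range $d+2\le K\le 2d$. The planar statement for
all $K$ and all temperatures is taken from \cite{tgz}. We know of no earlier
complete proof of it.

On the energy side, optimality of the polygon for the unweighted pair energy is
a case of \cite[Theorem~1.2]{ck}. The shortest earlier treatment of the circle
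that we know is the one presented by Hardin and Tenpas \cite[Section~2.7]{ht}.
It builds a Hermite interpolant, with nodes depending on the parity of $K$, and
then uses the interpolation error formula, positivity of divided differences,
and a Christoffel--Darboux argument for partial products. Our induction replaces
all of these. We keep the two positivity tests of the Delsarte--Yudin linear
programming method \cite{dgs,yudin}, whose weighted form appears in
\cite{weighted}. Treating a squared polynomial one factor at a time is also an
idea from \cite{ck}.

Finally, our reweighting step is known in another language. The sum of the
reciprocal row sums of a similarity matrix is Willerton's \emph{spread}
\cite{willerton}. It is at most the \emph{maximum diversity} of Leinster and
Meckes \cite{lm}, which is the reciprocal of the least weighted energy.
Inequality~\eqref{eq:spread} below is a one-line proof of that fact. Our
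contributions are the induction and the use of this fact for the finite
cross-entropy problem.

\section{Background and Preliminaries}

For real $t$ and integers $r\ge0$, put
\begin{equation}\label{eq:u}
x(t)=2\cos\frac t2,\qquad
u_r(t)=\sum_{\ell=0}^{r-1}e^{i(\frac{r-1}{2}-\ell)t}
      =\frac{\sin(rt/2)}{\sin(t/2)},
\end{equation}
where the quotient is extended by continuity. These functions are real, with
$u_0=0$ and $u_1=1$. The addition formula for the sine gives the Chebyshev
recurrence
\begin{equation}\label{eq:rec}
x\,u_r=u_{r-1}+u_{r+1}\qquad(r\ge1).
\end{equation}
Modulo $2\pi$, the zeros of $u_K$ are exactly the points $2\pi m/K$ with
$1\le m\le K-1$.

\section{Problem Setup}

Fix $K\ge2$ and an effective temperature $\tilde\tau>0$, and write
$\beta=1/\tilde\tau$. Class $k\in\{0,\dots,K-1\}$ has the unit weight
$\mathbf w_k=(\cos\theta_k,\sin\theta_k)$. The real numbers $\theta_k$ are
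arbitrary and may coincide. Features are aligned with weights, so a sample of
class $k$ has scaled logits $\beta\cos(\theta_j-\theta_k)$. Define
\[
h(t)=e^{\beta(\cos t-1)},\qquad
Z_k=\sum_{j=0}^{K-1}h(\theta_j-\theta_k),\qquad
Z_*=\sum_{m=0}^{K-1}h(2\pi m/K).
\]
The softmax probability of the correct class is $1/Z_k$. The cross-entropy,
summed over classes, is therefore the potential of \cite{tgz}:
\[
f(\theta)=\sum_k\log Z_k
=\sum_k\log\Bigl(1+\sum_{j\ne k}
   e^{(\cos(\theta_k-\theta_j)-1)/\tilde\tau}\Bigr).
\]
Call $\theta$ \emph{equiangular} if the points $e^{i\theta_k}$ are the $K$
vertices of a regular $K$-gon. Their order is immaterial because $f$ is
symmetric. By the description of the zeros of $u_K$,
\begin{equation}\label{eq:zeros}
\theta\text{ is equiangular}\iff
u_K(\theta_j-\theta_k)=0\ \text{ for all }j\ne k.
\end{equation}

\section{An Elementary Theory of the Circular Solution}

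\subsection{Classifier Geometry via Weighted Energy}

We first bound the pair energy, leaving the weights free so that they can later
be adapted to the configuration.

\begin{proposition}[Weighted energy bound]\label{prop:energy}
For all angles $\theta_k$ and all weights $a_k>0$ with $\sum_k a_k=1$,
\[
\sum_{j,k}a_ja_k\,h(\theta_j-\theta_k)\ \ge\ \frac{Z_*}{K}.
\]
If equality holds, then $\theta$ is equiangular.
\end{proposition}

\noindent\emph{Proof idea.} The kernel $h$ is a positive combination of even
powers of $x$. Recurrence~\eqref{eq:rec} breaks each power into Fourier modes of
frequency below $K$ and nonnegative multiples of $u_K^2$. For both kinds of
function the inequality is immediate. Appendix~\ref{app:energy} has the full
proof.

\begin{theorem}[Equiangular optimality; Theorem~5.2 of \cite{tgz}]
\label{thm:main}
For every $K\ge2$ and $\tilde\tau>0$, we have $f(\theta)\ge K\log Z_*$, with
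equality if and only if $\theta$ is equiangular. Thus $\theta_k=2\pi k/K$ is the
unique global minimizer modulo $2\pi$, up to rotation and relabeling.
\end{theorem}

\noindent\emph{Proof idea.} Take $a_k$ proportional to $1/Z_k$.
Proposition~\ref{prop:energy} then shows that the harmonic mean of the $Z_k$ is
at least $Z_*$, and hence so is their geometric mean. See
Appendix~\ref{app:main}.

\begin{remark}[The original transfer step]\label{rem:gap}
Step~1 of \cite[Appendix~A.2]{tgz} uses, in our notation, the bound
$\log Z_k-\log Z_*\ge(Z_k-Z_*)/K$ for each $k$. The logarithm has slope greater
than $1/K$ on $[1,K)$, so this bound fails whenever $Z_k<Z_*$. Such rows exist
for every $K\ge3$: put point $k$ opposite all the others. The theorem is
nevertheless true, and our proof never compares individual rows.
\end{remark}

\subsection{From the Polygon to Circular Embeddings}

With the classifier fixed at a regular $P$-gon, \cite{tgz} models the embedding
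angles by a phase-matching objective and minimizes it by Fourier analysis. The
Fourier transform can be dispensed with.

\begin{theorem}[Character minimizers; Theorem~5.6 of \cite{tgz}]
\label{thm:char}
Let $P\ge2$, $\omega=e^{2\pi i/P}$ and $\varphi_k=\varphi_0+2\pi mk/P$, where
$\gcd(m,P)=1$. The minimizers over $\theta\in\mathbb R^P$ of
\[
\mathcal E(\theta)=\sum_{j,k=0}^{P-1}
\Bigl[1-\cos\Bigl(\frac{\theta_j+\theta_k}{2}
 -\varphi_{(j+k)\bmod P}\Bigr)\Bigr]
\]
are exactly those with $e^{i\theta_j/2}=c\,\omega^{mj}$ for all $j$, where
$c^2=e^{i\varphi_0}$. In particular,
$\theta_j\equiv\theta_0+4\pi mj/P\pmod{2\pi}$.
\end{theorem}

\noindent The codebook of \cite{tgz} has $m=1$; the other values are its
relabelings by automorphisms.

\smallskip\noindent\emph{Proof idea.} All terms can vanish at once, and those
with $k=0$ already determine the solution. See Appendix~\ref{app:char}.

\section{Trade-off Analysis: Polygon versus Simplex}

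Let $W_{\rm cyc}\in\mathbb R^{2\times K}$ and
$W_{\rm ETF}\in\mathbb R^{(K-1)\times K}$ have unit columns forming a regular
polygon and a centered regular simplex. For a matrix $W$ with columns
$\mathbf w_k$ and singular values $\sigma_\ell$, set
\[
\mathcal L_{\rm tot}(W)
=\frac1K\sum_k\log\sum_j e^{\beta(\mathbf w_j^\top\mathbf w_k-1)}
 +\lambda\sum_\ell\sigma_\ell^{\,q}.
\]
For $q=1$ the penalty is the nuclear norm.

\begin{theorem}[Threshold; Theorem~6.6 of \cite{tgz}]\label{thm:threshold}
Fix $\beta>0$ and $0<q<2$. For $K\ge4$, the inequality
$\mathcal L_{\rm tot}(W_{\rm cyc})<\mathcal L_{\rm tot}(W_{\rm ETF})$ holds
exactly when $\lambda$ exceeds a threshold that satisfies, as $K\to\infty$,
\[
\lambda_{\rm crit}=\frac{\log I_0(\beta)+o(1)}{K}=\Theta(1/K),
\qquad I_0(\beta)=\frac1{2\pi}\int_0^{2\pi}e^{\beta\cos t}\,dt.
\]
\end{theorem}

\noindent\emph{Proof idea.} Divide the loss gap by the penalty gap.
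Appendix~\ref{app:threshold} condenses the computation of \cite{tgz}; we claim
nothing new for it.

\section{Conclusion and Discussion}

Optimality of the circular classifier follows from a trigonometric recurrence,
the exponential series and AM--GM. The proof also gives a stronger fact: the
regular polygon maximizes the \emph{average correct-class probability}
$\frac1K\sum_k1/Z_k$.

\smallskip\noindent\textbf{Limitations and outlook.} Like the original
statement, Theorem~\ref{thm:main} assumes balanced classes, planar unit weights
and aligned features. We do not address whether training produces these
conditions, nor the alignment claim in \cite[Theorem~5.3]{tgz}.
Theorem~\ref{thm:threshold} compares only two candidates. A natural next
question is whether reweighting can handle features and weights that vary
independently at positive temperature.

\appendix

\section{Proofs for the Classifier}

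\subsection{Proof of Proposition~\ref{prop:energy}}\label{app:energy}

\begin{proof}
For functions $g:\mathbb R\to\mathbb C$, define the linear functional
\[
D(g)=\sum_{j,k}a_ja_k\,g(\theta_j-\theta_k)
     -\frac1K\sum_{m=0}^{K-1}g(2\pi m/K).
\]
We must show that $D(h)\ge0$.

\medskip\noindent\textbf{Step 1: two positivity tests.}
We have $D(1)=0$. For integers $0<|\nu|<K$, the sum $\sum_m e^{2\pi i\nu m/K}$
vanishes, so
\begin{equation}\label{eq:low}
D(e^{i\nu t})=\Bigl|\sum_k a_ke^{i\nu\theta_k}\Bigr|^2\ge0 .
\end{equation}
Next, let $g\ge0$ vanish at $2\pi m/K$ for $1\le m\le K-1$. Since
$\sum_k a_k^2-\frac1K=\sum_k(a_k-\frac1K)^2$,
\begin{equation}\label{eq:vanish}
D(g)=g(0)\sum_k\Bigl(a_k-\frac1K\Bigr)^2
     +\sum_{j\ne k}a_ja_k\,g(\theta_j-\theta_k)\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 2: the induction.}
We claim that
\begin{equation}\label{eq:claim}
D(x^nu_ru_s)\ge0\qquad
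\text{whenever } n\ge0,\quad 0\le r,s\le K,\quad n+r+s\text{ is even}.
\end{equation}
This is trivial if $rs=0$, so assume $r,s\ge1$ and induct on $n$.
If $n=0$, then $r+s$ is even. By \eqref{eq:u}, $u_ru_s$ is then a sum of
exponentials $e^{i\nu t}$ with integer frequencies $|\nu|\le(r+s)/2-1<K$, and
the first test applies.
If $r=s=K$, then $n$ is even, and the second test applies to $x^nu_K^2$.
Otherwise $n\ge1$ and, by symmetry, we may take $r<K$. Then \eqref{eq:rec} gives
\begin{equation}\label{eq:step}
D(x^nu_ru_s)=D(x^{n-1}u_{r-1}u_s)+D(x^{n-1}u_{r+1}u_s),
\end{equation}
and both terms are nonnegative by induction.

\medskip\noindent\textbf{Step 3: summing the series.}
Taking $r=s=1$ in \eqref{eq:claim} gives $D(x^{2n})\ge0$ for all $n\ge0$. Since
$x^2=2+2\cos t$, we have $h=e^{-2\beta}e^{\beta x^2/2}$. As $D$ is a finite
combination of point evaluations, it can be applied term by term:
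\[
D(h)=e^{-2\beta}\sum_{n\ge0}\frac{(\beta/2)^n}{n!}\,D(x^{2n})\ \ge\ 0 .
\]

\medskip\noindent\textbf{Step 4: equality.}
If $D(h)=0$, every term of this series vanishes. Starting from $r=s=1$, apply
\eqref{eq:step} $K-1$ times in each index, dropping the first term each time:
\[
0=D(x^{2K-2})\ \ge\ D(x^{K-1}u_K)\ \ge\ D(u_K^2).
\]
By \eqref{eq:vanish} with $g=u_K^2$, this forces $u_K(\theta_j-\theta_k)=0$ for
all $j\ne k$. So $\theta$ is equiangular by \eqref{eq:zeros}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Put $p_k=1/Z_k$ and $S=\sum_kp_k$. Since $h$ is positive and even,
\begin{equation}\label{eq:spread}
\sum_{j,k}p_jp_k\,h(\theta_j-\theta_k)
\le\sum_{j,k}\frac{p_j^2+p_k^2}{2}\,h(\theta_j-\theta_k)
=\sum_kp_k^2Z_k=S .
\end{equation}
Proposition~\ref{prop:energy} with $a_k=p_k/S$ bounds the left side below by
$S^2Z_*/K$. Hence $K/S\ge Z_*$, strictly unless $\theta$ is equiangular. By
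AM--GM,
\[
f(\theta)=-\log\prod_kp_k\ \ge\ K\log\frac KS\ \ge\ K\log Z_* ,
\]
and the last inequality is strict unless $\theta$ is equiangular. Conversely, an
equiangular $\theta$ has $Z_k=Z_*$ for every $k$, so it attains the bound.
\end{proof}

\section{Proof for the Embeddings}\label{app:char}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Put $z_j=e^{i\theta_j/2}$. The $(j,k)$ term of $\mathcal E$ is nonnegative, and
it vanishes exactly when $z_jz_k=e^{i\varphi_0}\omega^{m(j+k)}$. The stated
configurations solve all these equations, so the minimizers are exactly the
solutions. For any solution, the equation at $(0,0)$ gives
$z_0^2=e^{i\varphi_0}$, and the equation at $(j,0)$ then gives
$z_j=z_0\,\omega^{mj}$.
\end{proof}

\section{Proof for the Polygon--Simplex Comparison}\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The two cross-entropies are $\log Z_*$ and $\log Z_{\rm ETF}$, where
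$Z_{\rm ETF}=1+(K-1)e^{-\beta K/(K-1)}$. The Riemann sum $Z_*/K$ tends to
$e^{-\beta}I_0(\beta)$, while $Z_{\rm ETF}/K\to e^{-\beta}$. The loss gap
therefore tends to $\log I_0(\beta)$, which is positive by strict convexity of
the exponential.

Both matrices satisfy $WW^\top=(K/d)\,\mathrm{Id}_d$, with $d=2$ and $d=K-1$
respectively. For the polygon this follows from $\sum_ke^{4\pi ik/K}=0$. For the
simplex, $W^\top W$ is $K/(K-1)$ times an orthogonal projection of rank $K-1$.
Thus $\sum_\ell\sigma_\ell^q=K^{q/2}d^{1-q/2}$, and
\[
\lambda_{\rm crit}
=\frac{\log Z_*-\log Z_{\rm ETF}}
      {K^{q/2}\bigl((K-1)^{1-q/2}-2^{1-q/2}\bigr)} .
\]
The denominator is positive for $K\ge4$ and equals $K(1+o(1))$.
\end{proof}

\end{document}
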